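\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{times}
\usepackage[margin=25mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\real}{\mathrm{Re}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ind}{\underline{N}}
\newcommand{\Met}{\mathcal{M}}
\newcommand{\dfn}{\triangleq}
\newcommand{\cle}{\preceq}
\newcommand{\cge}{\succeq}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Haimovich--Seron Bounds for a Class of
  Switching Systems with Delayed-state-dependent Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of the theorem of Haimovich
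  and Seron on componentwise transient and ultimate bounds for
  perturbed switching linear systems. The hypotheses are the original
  ones: in suitable common coordinates the subsystem matrices have a
  Hurwitz Metzler majorant, the perturbations are bounded by
  continuous monotone functions of the state magnitude over a finite
  delay window, and an associated map sends some nonnegative vector
  strictly below itself. We represent the bound on the initial data as
  a constant input acting at negative times, so that the state is
  dominated by a single convolution with a nonnegative kernel. An
  upper bound on the input then gives the transient bound, and its
  limit superior gives the ultimate bound. The same inequality shows
  that the ultimate-bound region is invariant, without the additional
  hypothesis originally imposed. We also recover the companion theorem
  for affine perturbation bounds whose gain matrix has spectral radius
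  less than one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A system driven by persistent perturbations cannot in general be
expected to reach an equilibrium. One asks instead for a region that
contains the state at all times (a transient bound) and for a smaller
one that the state approaches (an ultimate bound). For linear systems
under arbitrary switching, Haimovich and Seron obtained such regions
in componentwise form, assuming that a Metzler matrix built from the
subsystems is Hurwitz. They treated constant perturbation bounds in
\cite{HS10}, and bounds that depend nonlinearly on a delayed state in
\cite{HS13}. The present paper concerns the main theorem of the latter
work, \cite[Theorem~4]{HS13}. All references to its statements and
proofs follow the arXiv version.

The proof in \cite{HS13}, which is the only one we know of, rests on
the constant-bound theorem of \cite{HS10}. That theorem is applied
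once, within a continuation argument, for the transient bound. For the
ultimate bound it is restarted repeatedly, with an error margin and a
new waiting time at each step. A lemma on perturbed iterations then
removes the margins. Related convergence results come from the theory
of monotone systems \cite{Smith95,FCJ14,DL15}. That route needs an
auxiliary nonlinear delay equation, a comparison theorem for it, and a
convergence theorem for its monotone orbits. In addition, the results
in \cite{FCJ14,DL15} assume continuously differentiable or locally
Lipschitz data, whereas \cite{HS13} assumes only continuity.

Our contribution is a proof of the full theorem from one linear
inequality,
\[
  |V^{-1}x(t)| \cle \int_0^\infty e^{\Lambda s} f(t-s)\,ds .
\]
Here $V$ is the change of coordinates and $\Lambda$ is the Metzler
matrix. The input $f$ is the perturbation bound at nonnegative times,
and is a constant representing the initial data at negative times. The
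inequality is proved directly, and each of the two bounds follows from
it in a few lines. The argument uses no constant-bound theorem, restarts,
perturbed iterations, auxiliary delay equation, or theory of
M-matrices. It also removes a hypothesis from the invariance result
\cite[Corollary~5]{HS13}, and it yields the affine-case theorem
\cite[Theorem~7]{HS13} without the Perron--Frobenius theorem.

The individual tools are classical. Proving boundedness first and then
deriving an inequality for the limit superior is the usual small-gain
scheme \cite{Teel96,DRW07}. The use of Fatou's lemma for the second
step is familiar from population dynamics; see \cite{ST11}. Closest in
spirit, although concerned with other classes of equations, are the
constructions of attracting sets from delay differential and integral
inequalities by Yang and Xu \cite{YX06} and by Xiang, Teng and Wu
\cite{XTW10}. Our estimate for the derivative of a modulus is the
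entrywise version of the logarithmic-norm estimate \cite{Sod06}, and
trading an initial state for a past input is a standard device in
linear systems theory. What we add is the observation that, after this
trade, no free-response term is left to estimate, and the condition
for the transient bound in \cite{HS13} is exactly a condition on the
larger of two input levels.

Section~\ref{sec:problem} describes the setting.
Section~\ref{sec:main} states the convolution inequality and its
consequences for nonlinear and affine perturbation bounds.
Section~\ref{sec:example} gives an example, and Section~\ref{sec:conc}
concludes. The appendix contains the proofs; that of the main theorem
consists of Sections~\ref{app:lem} and~\ref{app:main}.

\textbf{Notation.} $\R^n_{+0}$ is the set of real $n$-vectors with
nonnegative entries, $\one$ is the vector of ones, and
$\Ind=\{1,\dots,N\}$. On vectors and matrices, the operations
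$|\cdot|$, $\max$, $\sup$, $\limsup$ and the relations $\cle$, $\prec$
act entry by entry. Thus $u\prec v$ means $u_j<v_j$ for every $j$. We
write $M'$, $M^*$ and $\rho(M)$ for the transpose, conjugate transpose
and spectral radius of $M$, and $M<0$ when $M$ is negative definite.
The $k$-th iterate of a map $T$ is $T^k$, with $T^0$ the identity.

\section{Problem Formulation}
\label{sec:problem}

This section recalls the setting of \cite{HS13} and records the facts
about matrix exponentials that we need.

\subsection{Problem statement}

Let $A_i\in\R^{n\times n}$ and $H_i\in\R^{n\times k_i}$ for
$i\in\Ind$, and let $\bar\tau\ge0$. The system is
\begin{equation}
  \label{eq:sys}
  \dot x(t)=A_{\sigma(t)}x(t)+H_{\sigma(t)}w_{\sigma(t)}(t),
\end{equation}
where the switching signal $\sigma(t)\in\Ind$ is arbitrary. For
$t\ge0$ and $i\in\Ind$, the perturbations obey
\begin{equation}
  \label{eq:pert}
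  |w_i(t)|\cle\delta_i(\theta(t)),\qquad
  \theta(t)\dfn\max_{t-\bar\tau\le\tau\le t}|x(\tau)|,
\end{equation}
for given functions $\delta_i:\R^n_{+0}\to\R^{k_i}_{+0}$. A solution
is a continuous function $x:[-\bar\tau,\infty)\to\R^n$ that is locally
absolutely continuous on $[0,\infty)$ and satisfies \eqref{eq:sys}
almost everywhere there. Uniqueness of solutions is not assumed.

Fix an invertible $V\in\C^{n\times n}$. For a solution $x$, put
\begin{equation}
  \label{eq:y}
  y(t)\dfn|V^{-1}x(t)|,\qquad
  \bar y(t)\dfn\max_{t-\bar\tau\le\tau\le t}y(\tau).
\end{equation}
The problem is to bound $y$. Bounds on the state follow because
$|x|\cle|V|y$.

\subsection{Definitions and properties}

A map $\phi$ is \emph{monotone} if $u\cle v$ implies
$\phi(u)\cle\phi(v)$; this property is called CNI in \cite{HS13}. A
real square matrix is \emph{Metzler} if it has no negative entry off
the diagonal. For a complex square matrix $M$, let $\Met(M)$ be the
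Metzler matrix obtained by taking real parts on the diagonal and
moduli elsewhere. Define
\begin{gather}
  \label{eq:Lambda}
  \Lambda_i\dfn V^{-1}A_iV,\qquad
  \Lambda\dfn\max_{i\in\Ind}\Met(\Lambda_i),\\
  \label{eq:psi}
  \psi(\xi)\dfn\max_{i\in\Ind}\ \max_{|w|\cle\delta_i(|V|\xi)}
  |V^{-1}H_iw|,\qquad \xi\in\R^n_{+0}.
\end{gather}

\begin{assum}
  \label{as:main}
  The matrix $\Lambda$ is Hurwitz, the functions $\delta_i$ are
  continuous and monotone, and $\delta:\R^n_{+0}\to\R^n_{+0}$ is a
  continuous monotone function with $\delta\cge\psi$.
\end{assum}

Write $G\dfn-\Lambda^{-1}$. For large $a$ we have $\Lambda+a\id\cge0$,
so $e^{\Lambda s}=e^{-as}e^{(\Lambda+a\id)s}\cge0$ for $s\ge0$. Since
$\Lambda$ is Hurwitz, $e^{\Lambda s}$ decays exponentially, and
\begin{equation}
  \label{eq:kernel}
  \int_t^\infty e^{\Lambda s}\,ds=e^{\Lambda t}G,
  \qquad\text{in particular}\qquad
  G=\int_0^\infty e^{\Lambda s}\,ds\cge0 .
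\end{equation}
Hence, for each $\gamma\in\R^n_{+0}$, the formula
\begin{equation}
  \label{eq:T}
  T_\gamma(\xi)\dfn G\delta(\xi)+\gamma
\end{equation}
defines a continuous monotone map of $\R^n_{+0}$ into itself.

\section{Main Results}
\label{sec:main}

Section~\ref{sec:conv} states the only lemma of the paper. It is
applied to general perturbation bounds in Section~\ref{sec:nonlin} and
to affine ones in Section~\ref{sec:affine}. Throughout, $x$ is any
solution of \eqref{eq:sys}--\eqref{eq:pert}, and $y$ is given by
\eqref{eq:y}.

\subsection{Preliminary result: A convolution bound}
\label{sec:conv}

The constant input $f=-\Lambda v$ holds the linear system
$\dot u=\Lambda u+f$ at rest at $u=v$. We therefore use this input to
represent an initial bound $v$.

\begin{lem}
  \label{lem:conv}
  Let Assumption~\ref{as:main} hold, let $v\in\R^n_{+0}$ satisfy
  $y\cle v$ on $[-\bar\tau,0]$, and set
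  \begin{equation}
    \label{eq:f}
    f(t)\dfn
    \begin{cases}
      -\Lambda v, & t<0,\\
      \delta(\bar y(t)), & t\ge0.
    \end{cases}
  \end{equation}
  Then
  \begin{equation}
    \label{eq:conv}
    y(t)\cle\int_0^\infty e^{\Lambda s}f(t-s)\,ds
    \qquad\text{for all }t\ge-\bar\tau.
  \end{equation}
\end{lem}

\begin{rem}
  The constant-bound estimate of \cite{HS10}, in the form
  \cite[Theorem~1]{HS13}, is a special case. Take $\bar\tau=0$,
  $\delta\equiv\mathbf z$ and $v=G\mathbf z+\eta$, where
  $\eta=\max\{y(0)-G\mathbf z,0\}$. Then \eqref{eq:conv} reads
  $y(t)\cle G\mathbf z+e^{\Lambda t}\eta$.
\end{rem}

\subsection{Nonlinear perturbation bounds}
\label{sec:nonlin}

We now state the main theorem, keeping the original labels for its
parts.

\begin{theorem}[Haimovich and Seron {\cite[Theorem~4]{HS13}}]
  \label{thm:main}
  Let Assumption~\ref{as:main} hold, and let $\beta\in\R^n_{+0}$
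  satisfy $T_0(\beta)\prec\beta$.
  \begin{enumerate}[(a)]
  \item The sequence $T_0^k(\beta)$ is componentwise nonincreasing and
    has a limit $b\cge0$.
  \item Transient bounds. Let $\gamma\in\R^n_{+0}$ satisfy
    \begin{equation}
      \label{eq:gamma}
      G\,[\delta(\beta)+\max\{-\Lambda\gamma,0\}]\prec\beta.
    \end{equation}
    If $y\cle T_\gamma(\beta)$ on $[-\bar\tau,0]$, then $y\cle\beta$
    on $[-\bar\tau,\infty)$.
  \item Choice of $\gamma$. Let $c\succ0$ and
    $p(c)\dfn\max\{-\Lambda c,0\}$. Then $Gp(c)\succ0$, so that
    $p(c)\ne0$, and
    \begin{equation}
      \label{eq:eps}
      \bar\epsilon\dfn\min_{j}
      \frac{[\beta-T_0(\beta)]_j}{[Gp(c)]_j}>0 .
    \end{equation}
    The vector $\gamma=\epsilon c$ satisfies \eqref{eq:gamma} whenever
    $0<\epsilon<\bar\epsilon$.
  \item Ultimate bounds. If $y\cle\beta$ on $[-\bar\tau,\infty)$, then
    $\limsup_{t\to\infty}y(t)\cle b$.
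  \end{enumerate}
\end{theorem}

Lemma~\ref{lem:conv} explains the form of condition \eqref{eq:gamma}.
With $v=T_\gamma(\beta)$, the input equals
$\delta(\beta)-\Lambda\gamma$ at negative times. Afterwards it is at
most $\delta(\beta)$ for as long as $y\cle\beta$. The bracket in
\eqref{eq:gamma} is the maximum of these two levels, and $G$ is the
total mass of the kernel.

In \cite{HS13}, the minimum in \eqref{eq:eps} is taken over the
indices with nonzero denominator. Part~(c) shows that every index
qualifies, so the two definitions of $\bar\epsilon$ agree.

Part~(d) comes from taking the limit superior in \eqref{eq:conv}. This
gives $\ell\cle T_0(\ell)$ for $\ell=\limsup_{t\to\infty}y(t)$, after
which the iteration of $T_0$ no longer involves time or the
differential equation.

\begin{cor}[Invariance]
  \label{cor:inv}
  Under the hypotheses of Theorem~\ref{thm:main}, if $y\cle b$ on
  $[-\bar\tau,0]$, then $y\cle b$ on $[-\bar\tau,\infty)$.
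\end{cor}

\begin{cor}[Semi-global ultimate bounds]
  \label{cor:semi}
  Let Assumption~\ref{as:main} hold. If $\beta,\gamma\in\R^n_{+0}$
  satisfy \eqref{eq:gamma} and $y\cle T_\gamma(\beta)$ on
  $[-\bar\tau,0]$, then
  $\limsup_{t\to\infty}y(t)\cle\lim_{k\to\infty}T_0^k(\beta)$.
\end{cor}

Corollary~5 of \cite{HS13} additionally assumes that, for each
$\epsilon\succ0$, some $\beta_\epsilon$ between $b$ and $b+\epsilon$
satisfies $T_0(\beta_\epsilon)\prec\beta_\epsilon$. By
Corollary~\ref{cor:inv}, this need not be checked.
Corollary~\ref{cor:semi} gives \cite[Corollary~6]{HS13}, where a
suitable pair $\beta,\gamma$ is assumed to exist for every initial
condition.

\subsection{Special case: Affine perturbation bounds}
\label{sec:affine}

For an affine bound whose gain matrix has spectral radius less than
one, the pair $\beta,\gamma$ can be written down explicitly. This
leads to the other principal result of \cite{HS13}.

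\begin{theorem}[Haimovich and Seron {\cite[Theorem~7]{HS13}}]
  \label{thm:affine}
  Let Assumption~\ref{as:main} hold with
  $\tilde\delta(\xi)=\bar F\xi+\bar w$ in the role of $\delta$, where
  $\bar F\cge0$ and $\bar w\cge0$. Suppose that $R\dfn G\bar F$ has
  $\rho(R)<1$, and put $\tilde b\dfn(\id-R)^{-1}G\bar w$.
  \begin{enumerate}[(a)]
  \item Invariance. If $y\cle\tilde b$ on $[-\bar\tau,0]$, then
    $y\cle\tilde b$ on $[-\bar\tau,\infty)$.
  \item Global ultimate bounds. Every solution has
    $\limsup_{t\to\infty}y(t)\cle\tilde b$.
  \item Refinement. If $\delta$ is continuous and monotone,
    $\psi\cle\delta\cle\tilde\delta$, and $T_0=G\delta$, then every
    solution has
    $\limsup_{t\to\infty}y(t)\cle\lim_{k\to\infty}T_0^k(\tilde b)
    \cle\tilde b$.
  \item Some positive definite diagonal matrix $D$ satisfies
    $(\Lambda+\bar F)'D+D(\Lambda+\bar F)<0$.
  \item Lyapunov function. Let $\bar\tau=0$, let $D$ be any matrix as
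    in (d), and put $P=\real\{(V^{-1})^*DV^{-1}\}$. The derivative
    \[
      \dot L(t,x)\dfn
      2x'P\,[A_{\sigma(t)}x+H_{\sigma(t)}w_{\sigma(t)}(t)]
    \]
    of $L(x)=x'Px$ along \eqref{eq:sys}--\eqref{eq:pert} is negative
    whenever $\|x\|$ exceeds a constant that is independent of $t$ and
    of the solution.
  \end{enumerate}
\end{theorem}

\section{Example}
\label{sec:example}

The following example has a perturbation bound that is not locally
Lipschitz. Take $n=N=2$, $V=H_1=H_2=\id$, any $\bar\tau\ge0$, and
\[
  A_1=\begin{bmatrix}-2&1\\1&-2\end{bmatrix},\qquad
  A_2=\begin{bmatrix}-2&1\\-1&-2\end{bmatrix},\qquad
  \delta_1(\theta)=\delta_2(\theta)=\delta(\theta)=
  \begin{bmatrix}\sqrt{\theta_2}\\ \sqrt{\theta_1}\end{bmatrix}.
\]
Then $\Lambda=A_1$ is Hurwitz, $G\one=\one$, and
$T_0(s\one)=\sqrt s\,\one$ for $s\ge0$. The choices $\beta=4\cdot\one$
and $c=\one$ give $b=\one$ and $\bar\epsilon=2$. By
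Theorem~\ref{thm:main}, a solution with $|x|\prec4\cdot\one$ on
$[-\bar\tau,0]$ satisfies $|x|\cle4\cdot\one$ at all times, and
$\limsup_{t\to\infty}|x(t)|\cle\one$. By Corollary~\ref{cor:inv}, the
region $|x|\cle\one$ is invariant. The solution $x\equiv\one$, with
$\sigma\equiv1$ and $w_1\equiv\one$, attains the ultimate bound.

The strict inequalities in Theorem~\ref{thm:main} cannot be replaced
by weak ones, since $\beta=\gamma=0$ would then be admissible. But
$x(t)=(1-e^{-t/2})^2\one$, $t\ge0$, is a solution with zero initial
data, for $\sigma\equiv1$ and $w_1(t)=(1-e^{-t/2})\one$.

\section{Conclusions}
\label{sec:conc}

Under their original hypotheses, the transient and ultimate bounds of
Haimovich and Seron both follow from the convolution inequality
\eqref{eq:conv}. So do the invariance of the ultimate-bound region and
the global bounds in the affine case with $\rho(R)<1$. Once
\eqref{eq:conv} is known, these deductions use only that the kernel is
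nonnegative with total mass $-\Lambda^{-1}$ and that the perturbation
bound is continuous and monotone.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:conv}}
\label{app:lem}

For $t\le0$, the integral in \eqref{eq:conv} equals $G(-\Lambda v)=v$,
and the claim holds by assumption.

Fix $t\ge0$, and write $i=\sigma(t)$ and $g=A_ix+H_iw_i$, all
functions being evaluated at $t$. Since $\theta\cle|V|\bar y$, we have
$|w_i|\cle\delta_i(|V|\bar y)$, and hence
$|V^{-1}H_iw_i|\cle\psi(\bar y)\cle f$. As $h\downarrow0$, the
expansion $|1+h\lambda|=1+h\,\real\,\lambda+o(h)$ gives
$|\id+h\Lambda_i|=\id+h\Met(\Lambda_i)+o(h)$. By the triangle
inequality,
\begin{equation}
  \label{eq:step}
  |V^{-1}(x+hg)|\cle|\id+h\Lambda_i|\,y+hf
  \cle y+h(\Lambda y+f)+o(h).
\end{equation}
For almost every $t$, the left-hand side is $y(t+h)+o(h)$. The
function $y$ is locally absolutely continuous on $[0,\infty)$, being a
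Lipschitz function of $x$. Thus $\dot y-\Lambda y\cle f$ almost
everywhere. Multiply this inequality, taken at time $\tau$, by
$e^{\Lambda(t-\tau)}\cge0$ and integrate over $0\le\tau\le t$ to get
\[
  y(t)\cle e^{\Lambda t}y(0)+\int_0^t e^{\Lambda s}f(t-s)\,ds .
\]
By \eqref{eq:kernel},
$e^{\Lambda t}y(0)\cle e^{\Lambda t}v
=\int_t^\infty e^{\Lambda s}(-\Lambda v)\,ds$, which is the remaining
part of the integral in \eqref{eq:conv}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

(a) Since $T_0$ is monotone and $T_0(\beta)\cle\beta$, the iterates
are nonincreasing. They are nonnegative, so they converge.

\medskip\noindent
(b) Apply Lemma~\ref{lem:conv} with $v=T_\gamma(\beta)$, and let
\[
  r\dfn\max\{-\Lambda v,\ \delta(\beta)\}
  =\delta(\beta)+\max\{-\Lambda\gamma,0\}.
\]
If $y\prec\beta$ ever fails, then by continuity it fails at a first
time $t\ge-\bar\tau$. By \eqref{eq:f}, $f\cle r$ on $(-\infty,t)$. Now
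\eqref{eq:conv} and \eqref{eq:gamma} give $y(t)\cle Gr\prec\beta$, a
contradiction.

\medskip\noindent
(c) From $p(c)\cge-\Lambda c$ and $G\cge0$ we get $Gp(c)\cge c\succ0$.
Also $\beta-T_0(\beta)\succ0$, so $\bar\epsilon>0$. For
$\gamma=\epsilon c$ with $\epsilon>0$, condition \eqref{eq:gamma}
reads $\epsilon\,Gp(c)\prec\beta-T_0(\beta)$, that is,
$\epsilon<\bar\epsilon$.

\medskip\noindent
(d) Let $\ell\dfn\limsup_{t\to\infty}y(t)\cle\beta$, and apply
Lemma~\ref{lem:conv} with $v=\bar y(0)$. Since $y$ is bounded, so is
$f$. Monotonicity and continuity of $\delta$ give
\[
  \limsup_{t\to\infty}f(t)\cle
  \lim_{t\to\infty}\delta\Big(\sup_{\tau\ge t-\bar\tau}y(\tau)\Big)
  =\delta(\ell).
\]
The kernel is nonnegative and integrable and $f$ is bounded, so
Fatou's lemma for upper limits applies to each component of
\eqref{eq:conv}. It yields
\begin{equation}
  \label{eq:ell}
  \ell\cle\int_0^\infty e^{\Lambda s}\delta(\ell)\,ds=T_0(\ell).
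\end{equation}
By monotonicity, $\ell\cle T_0^k(\ell)\cle T_0^k(\beta)$ for every
$k$. Hence $\ell\cle b$. \qed

\subsection{Proof of Corollary~\ref{cor:inv}}

Since $b\cle T_0(\beta)$, Theorem~\ref{thm:main}(b) with $\gamma=0$
gives $y\cle\beta$ everywhere. By continuity $b=T_0(b)$, that is,
$-\Lambda b=\delta(b)$. Apply Lemma~\ref{lem:conv} with $v=b$. If
$y\cle T_0^k(\beta)$ everywhere, then $f\cle\delta(T_0^k(\beta))$ on
all of $\R$, because also $b\cle T_0^k(\beta)$. So \eqref{eq:conv}
gives $y\cle T_0^{k+1}(\beta)$ everywhere. By induction this holds for
every $k\ge0$, and we let $k\to\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:semi}}

As $G\cge0$, condition \eqref{eq:gamma} implies
$T_0(\beta)\prec\beta$. Apply parts (a), (b) and (d) of
Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:affine}}

Because $R\cge0$ and $\rho(R)<1$, we have
$(\id-R)^{-1}=\sum_{k\ge0}R^k\cge0$. The iterates of
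$\xi\mapsto G\tilde\delta(\xi)=R\xi+G\bar w$ converge to its fixed
point $\tilde b$ from every starting point.

\medskip\noindent
(a), (b) Take $\gamma=\bar y(0)$ and
\[
  \beta=(\id-R)^{-1}
  \big(G\,[\bar w+\max\{-\Lambda\gamma,0\}]+\one\big)\cge0 .
\]
Then
$G[\tilde\delta(\beta)+\max\{-\Lambda\gamma,0\}]=\beta-\one\prec\beta$,
and in particular $G\tilde\delta(\beta)\prec\beta$. Also
$y\cle\gamma\cle G\tilde\delta(\beta)+\gamma$ on $[-\bar\tau,0]$. So
Corollaries~\ref{cor:inv} and~\ref{cor:semi} apply to $\tilde\delta$,
with $b=\tilde b$.

\medskip\noindent
(c) Since $T_0(\tilde b)\cle G\tilde\delta(\tilde b)=\tilde b$, the
nonnegative sequence $T_0^k(\tilde b)$ is nonincreasing, and its limit
is at most $\tilde b$. By (b), $y$ is bounded and
$\ell=\limsup_{t\to\infty}y(t)\cle\tilde b$. The derivation of
\eqref{eq:ell} used only Assumption~\ref{as:main} and the boundedness
of $y$. Hence $\ell\cle T_0^k(\ell)\cle T_0^k(\tilde b)$ for every
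$k$.

\medskip\noindent
(d) We use the classical diagonal scaling; see, e.g.,
\cite[Ch.~6]{BP94}. The matrix $B\dfn\Lambda+\bar F=\Lambda(\id-R)$ is
Metzler. The matrix $-B^{-1}=(\id-R)^{-1}G$ is nonnegative and, being
invertible, has no zero row or column. So $u\dfn-B^{-1}\one\succ0$ and
$q\dfn-(B')^{-1}\one\succ0$. Let $D=\diag(q_j/u_j)$. Then
$S\dfn B'D+DB$ is symmetric and Metzler, and $Su=-\one-D\one\prec0$.
For every nonzero $\xi\in\R^n$,
\[
  \xi'S\xi=\sum_j\frac{(Su)_j}{u_j}\,\xi_j^2
  -\sum_{j<k}S_{jk}u_ju_k
  \Big(\frac{\xi_j}{u_j}-\frac{\xi_k}{u_k}\Big)^2<0 .
\]

\medskip\noindent
(e) For real $x$ we have $L(x)=|V^{-1}x|'D\,|V^{-1}x|$. When
$\bar\tau=0$, inequality \eqref{eq:step} holds at every $t\ge0$ with
$f=\bar Fy+\bar w$. Squaring its components and summing them with the
weights $D_{jj}$ gives
$L(x+hg)\le L(x)+2h\,y'D(By+\bar w)+o(h)$. Therefore
\[
  \dot L(t,x)\le y'(B'D+DB)\,y+2y'D\bar w .
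\]
The quadratic term is negative definite, and
$\|y\|_2=\|V^{-1}x\|_2\ge\|x\|_2/\|V\|_2$. So the right-hand side is
negative once $\|x\|_2$ exceeds a constant determined by $B$, $D$,
$\bar w$ and $V$. \qed

\end{document}
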